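\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{\bf Optimal $k$-centers of the path graph $P_n$\\ for odd $n/k$: a short proof by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shahbaz, Belur, Bhawal and Pal compare three spectral metrics for choosing the $k$ most central nodes of a graph. For the path on $n$ nodes, with $n/k$ an odd integer greater than one, they identify the midpoints of the $k$ equal parts as the optimal choice. Their proof covers every such $k$ for one metric, and $k=1,2$ for the other two, which involve a small diagonal perturbation. We give a short proof for all three metrics and every such $k$, including uniqueness and the formulas for the optimal values. The second-order eigenvalue coefficient turns out to be a sum of squares, each of which is minimized by rounding a number to the nearest integer. The remaining metric needs only a dimension count. A separate argument shows that, under the same assumption on $n/k$, the perturbation need not be small.
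\end{abstract}

\section{Introduction}\label{sec:intro}

Many network problems ask for a few nodes, called ports or leaders, through which the whole network can be influenced quickly. The speed is usually measured by an extreme eigenvalue. Shahbaz, Belur, Bhawal and Pal \cite{SBBP} study three such metrics:
\begin{itemize}
\item the smallest eigenvalue of the Laplacian after a diagonal perturbation at the ports (MPLSE);
\item the largest eigenvalue of a stochastic matrix after deletion of the ports (MSub-LE), a metric due to \cite{Borkar};
\item the largest eigenvalue of that stochastic matrix after a diagonal perturbation at the ports (MSup-LE).
\end{itemize}
Their main result, \cite[Theorems 3.1--3.3]{SBBP}, concerns $k<n$ ports on the path $P_n$ when $n/k$ is an odd integer. The best ports are the midpoints of the $k$ equal parts, and these are the zeros of the $(k+1)$-th Laplacian eigenvector. For the two perturbation metrics this is proved there for $k=1,2$ and small perturbations, by expanding characteristic polynomials. General $k$ is listed as future work.

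Our proof, for every $k<n$ with $n/k$ an odd integer, rests on one formula. If $N_S(x)$ counts the ports among the first $x$ nodes, then adding $\delta$ to the diagonal of the Laplacian at the $k$ ports moves its smallest eigenvalue to
\[
\frac{k\delta}{n}-\frac{\delta^2}{n}\sum_{x=1}^{n}\Bigl(N_S(x)-\frac{kx}{n}\Bigr)^2+O(\delta^3).
\]
The best one can do is to make every $N_S(x)$ the integer nearest to $kx/n$, and the midpoints do exactly this.

Several neighbouring problems have been studied. Bapat and Wu \cite{BapatWu} treat one port on a weighted tree. Patterson, McGlohon and Dyagilev \cite{PMD} give polynomial-time algorithms for the deletion problem on weighted paths and rings. Exner \cite{Exner} considers equal point interactions on a continuous loop. He shows that equal spacing is optimal for attractive coupling and for weak or strong repulsive coupling, and conjectures this for all repulsive couplings. We know of no proof of the path graph result other than that of \cite{SBBP}. The origins of the ideas used here are given in Section~\ref{sec:comparison}.

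\subsection{Notation}
The path $P_n$ has nodes $1,\dots,n$ and Laplacian $L=L_n$, so that
\[
u^TLu=\sum_{x=1}^{n-1}\bigl(u(x)-u(x+1)\bigr)^2 .
\]
The letter $S$ always denotes a set of $k$ nodes, with $1\le k<n$. We write $e_p$ for the $p$-th unit vector, $\one$ for the all-ones vector, and
\[
D_S:=\sum_{p\in S}e_pe_p^T,\qquad \one_S:=D_S\one,\qquad N_S(x):=|S\cap\{1,\dots,x\}|.
\]
For real $\delta$, put $\lambda(S,\delta):=\lmin(L+\delta D_S)$. For a matrix $M$, the submatrix $\hat M_S$ is obtained by deleting the rows and columns in $S$.

\subsection{Organization of this paper}
Section~\ref{sec:defn} recalls the metrics. Section~\ref{sec:main} states the theorems and Section~\ref{sec:aux} the supporting lemmas. Section~\ref{sec:comparison} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{The three metrics and their inter-relations}\label{sec:defn}

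We begin with the metrics of \cite[Definition 2.1]{SBBP}, specialized to the path.

\begin{definition}\label{def:metrics}
Fix $0<\tau\le 1/2$ and $\epsilon>0$, and let $Z:=I-\tau L$. A set $S$ is a set of $k$-centers with respect to
\begin{itemize}
\item[{[i]}] MPLSE if it maximizes $\lmin(L\pm\epsilon D_S)$, the sign being fixed in advance;
\item[{[ii]}] MSub-LE if it minimizes $\lmax(\hat Z_S)$;
\item[{[iii]}] MSup-LE if it minimizes $\lmax(Z+\epsilon D_S)$.
\end{itemize}
\end{definition}

In \cite{SBBP}, $\epsilon$ is sufficiently small. The definition of MPLSE there has the minus sign, while the eigenvalue formulas use the plus sign, so we treat both. Since
\begin{equation}\label{eq:reduce}
\lmax(\hat Z_S)=1-\tau\lmin(\hat L_S),\qquad
\lmax(Z+\epsilon D_S)=1-\tau\,\lambda(S,-\epsilon/\tau),
\end{equation}
only two quantities have to be maximized: $\lmin(\hat L_S)$, and $\lambda(S,\delta)$ for $\delta\ne0$ of either sign.

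The next proposition records the well-known spectrum of the path.

\begin{proposition}\label{prop:path}
The eigenvalues $0=\lambda_1<\dots<\lambda_n$ of $L$ and corresponding orthogonal eigenvectors are
\[
\lambda_j=2-2\cos\frac{\pi(j-1)}{n}=4\sin^2\frac{\pi(j-1)}{2n},\qquad
v_j(x)=\cos\frac{\pi(j-1)(x-\frac12)}{n}.
\]
\end{proposition}

\noindent Indeed, $2v_j(x)-v_j(x-1)-v_j(x+1)=\lambda_jv_j(x)$ for all $x$, while $v_j(0)=v_j(1)$ and $v_j(n+1)=v_j(n)$.

\section{Main results: $k$-centers of the path graph}\label{sec:main}

In both theorems, $n=km$ with $m=2\ell+1\ge3$, and $S^*:=\{p_1^*,\dots,p_k^*\}$, where
\[
p_i^*:=\Bigl(i-\frac12\Bigr)m+\frac12=\frac{(2i-1)n+k}{2k}
\]
is the midpoint of the $i$-th block of $m$ consecutive nodes.

\subsection{Agreement of the three metrics}

The following theorem contains Theorems 3.1, 3.2 and 3.3 of \cite{SBBP}.

\begin{theorem}\label{thm:main}
Let $n=km$ with $m\ge3$ odd. Then the following hold.
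\begin{itemize}
\item[a)] For every $S$ there is a number $c(S)$ such that $\lambda(S,\delta)=k\delta/n-c(S)\delta^2+O(\delta^3)$ as $\delta\to0$. The unique minimizer of $c$ is $S^*$, and
\begin{equation}\label{eq:value}
c(S^*)=\frac{n^2-k^2}{12n^2}
=\frac1{4n}\sum_{j=2}^{n}
\frac{\Bigl\{\sum_{i=1}^k\cos\frac{\pi(j-1)(2i-1)}{2k}\Bigr\}^2}
{\sin^2\frac{\pi(j-1)}{2n}\;\sum_{x=1}^n\cos^2\frac{\pi(j-1)(x-1/2)}{n}}.
\end{equation}
\item[b)] For all sufficiently small $\epsilon>0$, the set $S^*$ is the unique set of $k$-centers with respect to MPLSE (with either sign) and MSup-LE. It is also the unique set of $k$-centers with respect to MSub-LE, and
\[
\lmax(\hat Z_{S^*})=1-2\tau\bigl(1-\cos(k\pi/n)\bigr).
\]
\item[c)] For a node $x$, we have $v_{k+1}(x)=0$ if and only if $x\in S^*$.
\end{itemize}
\end{theorem}

\noindent The proof is in the appendix. The remark below matches the statement with its source.

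\begin{remark}
The cases $k=1$ and $k=2$ give \cite[Theorems 3.1 and 3.2]{SBBP}. The first item of \cite[Theorem 3.3]{SBBP} names MPLSE, although its proof concerns MSub-LE; part b) covers both readings. The optimal value $\cos(k\pi/n)$ stated there is the case $\tau=1/2$, which is the normalization used in that proof.
\end{remark}

\subsection{Perturbations of arbitrary size}

The next result is a supplement, and the proof of Theorem~\ref{thm:main} does not use it.

\begin{theorem}\label{thm:all}
Let $n=km$ with $m=2\ell+1\ge3$, and let $\delta\ne0$ be any real number. Then $S^*$ is the unique maximizer of $\lambda(S,\delta)$, and
\[
\lambda(S^*,\delta)=\lmin\bigl(L_m+\delta e_{\ell+1}e_{\ell+1}^T\bigr).
\]
Hence Theorem~\ref{thm:main}\,b) holds for every $\epsilon>0$.
\end{theorem}

\noindent The proof is in the appendix. In particular, for odd $m$, the best single port on $P_m$ and the best two ports on $P_{2m}$ give exactly the same eigenvalue. This is \cite[Theorem 3.8]{SBBP}, whose proof compares the terms up to second order.

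\section{Auxiliary results}\label{sec:aux}

We use the following standard consequence of the implicit function theorem.

\begin{proposition}[{\cite[Chapter II]{Kato}}]\label{prop:analytic}
Let $A$ and $B$ be real symmetric matrices, and let $\lmin(A)$ be simple, with eigenvector $u_0$. For real $\delta$ near $0$, the eigenvalue $\lmin(A+\delta B)$ is simple. Both it and its eigenvector $u$, normalized by $u_0^Tu=u_0^Tu_0$, are analytic in $\delta$.
\end{proposition}

The following lemma is the key step. It needs no divisibility assumption.

\begin{lemma}\label{lem:squares}
For every set $S$ of $k$ nodes of $P_n$, we have $\lambda(S,\delta)=k\delta/n-c(S)\delta^2+O(\delta^3)$, where
\begin{equation}\label{eq:squares}
n\,c(S)=\sum_{x=1}^{n}\Bigl(N_S(x)-\frac{kx}{n}\Bigr)^2
=\sum_{j=2}^n\frac{(v_j^T\one_S)^2}{\lambda_j\|v_j\|^2}.
\end{equation}
\end{lemma}

\noindent The next lemma is a familiar piece of Perron--Frobenius theory. Both lemmas are proved in the appendix.

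\begin{lemma}\label{lem:positive}
Let $A$ be real symmetric with nonpositive off-diagonal entries. If $Aw=\mu w$ and all entries of $w$ are positive, then $\mu=\lmin(A)$.
\end{lemma}

The two remarks below interpret \eqref{eq:squares}. They are not needed for the theorems.

\begin{remark}
In the RC circuit of \cite{SBBP}, each node carries a capacitor and each port a leak. When the leaks are weak, the slowest mode has nearly equal voltages. Each leak then draws one unit of current, say, and each capacitor supplies $k/n$ units. By Kirchhoff's current law, the current from node $x+1$ to node $x$ is $N_S(x)-kx/n$. Thus $n\,c(S)$ is the power lost in the connecting resistors.
\end{remark}

\begin{remark}\label{rem:indep}
For odd $m=n/k$, the ports contribute independently at second order, as shown in \cite{SBBP} for $k=2$. Let $S=\{p_1<\dots<p_k\}$. Then
\[
\Bigl(N_S(x)-\frac xm\Bigr)^2-\frac{x^2}{m^2}
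=\sum_{i:\,p_i\le x}\Bigl(2i-1-\frac{2x}{m}\Bigr)
=\sum_{i:\,p_i\le x}\frac{(x-p_i^*)^2-(x+1-p_i^*)^2}{m}.
\]
The sum over $x$ telescopes. Subtracting the same identity for $S^*$ gives
\[
c(S)=c(S^*)+\frac{k}{n^2}\sum_{i=1}^k(p_i-p_i^*)^2 .
\]
\end{remark}

\section{Comparison with earlier arguments}\label{sec:comparison}

\begin{itemize}
\item \textbf{Small perturbations.} The last expression in \eqref{eq:squares} is the usual second-order perturbation formula, and appears as \cite[Lemma 4.3]{SBBP}. To optimize it, \cite{SBBP} turns to characteristic polynomials of tridiagonal matrices and inversion of power series, separately for one and two ports (statements 4.6--4.15 there). The sum of squares replaces all of those statements. On the loop, \cite[Theorem 5.1]{Exner} also starts from the second-order term, then sums a Fourier series and uses convexity.

\item \textbf{Discrepancy.} The sum of squares is a discrete $L^2$ discrepancy. The continuous analogues of our steps are known: the discrepancy is a negative Sobolev norm \cite{Graham}, and the centered grid minimizes it \cite{KP}. Remark~\ref{rem:indep} is a discrete form of the classical formula for the Cram\'er--von Mises statistic. Our contribution is to connect these ideas with port selection.

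\item \textbf{Deleted ports.} The proof in \cite{SBBP} splits $\hat L_S$ into Toeplitz and pseudo-Toeplitz blocks and compares their spectra. We use instead the Cauchy interlacing bound $\lmin(\hat L_S)\le\lambda_{k+1}$, noted for this problem in \cite[Theorem 4]{Liu}, and examine its equality case. This explains why the zeros of $v_{k+1}$ are the centers.

\item \textbf{Arbitrary perturbations.} The proof of Theorem~\ref{thm:all} transplants a model eigenvector as a function of distance, in the manner of Cheng \cite{Cheng}, and extends it by a constant, in the manner of Weinberger \cite{Weinberger}.
\end{itemize}

\section{Concluding remarks and future directions}\label{sec:conclusion}

When $n/k\ge3$ is an odd integer, the three metrics select the same unique $k$ nodes of $P_n$, whatever the size of the perturbation. The proof also evaluates the trigonometric sum in \eqref{eq:value}, since its two sides are the same quadratic form computed in two ways.

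For other $n$ and $k$, Lemma~\ref{lem:squares} still applies, but rounding can produce ties and the interlacing bound need not be attained. We make no claim that the metrics agree in those cases. Describing their optimal sets, and extending the analysis to trees, are natural next questions.

\section{Appendix}

\subsection{The main theorem and its two lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with part c), which is used in part b).

\medskip\noindent\textbf{Part c)}
The function $v_{k+1}(x)=\cos\bigl(\pi(x-\frac12)/m\bigr)$ vanishes exactly when $x-\frac12$ is an odd multiple of $m/2$. Its zeros in the real interval $[1,n]$ are therefore the integers $p_1^*,\dots,p_k^*$.

\medskip\noindent\textbf{Part a)}
Lemma~\ref{lem:squares} gives the expansion, with
\[
n\,c(S)=\sum_{x=1}^n\bigl(N_S(x)-x/m\bigr)^2 .
\]
Since $m$ is odd, $x/m$ has a unique nearest integer. That integer is $N_{S^*}(x)$, because $p_i^*\le x$ if and only if $i-\frac12<x/m$. So $S^*$ minimizes every term. Any other $S$ has $N_S(x)\ne N_{S^*}(x)$ for some $x$, and that term is strictly larger.

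On each of the $k$ blocks, $N_{S^*}(x)-x/m$ takes each value $r/m$ with $-\ell\le r\le\ell$ once. Hence
\[
c(S^*)=\frac kn\sum_{r=-\ell}^{\ell}\frac{r^2}{m^2}=\frac{m^2-1}{12m^2}=\frac{n^2-k^2}{12n^2}.
\]
The trigonometric form in \eqref{eq:value} is the last expression in \eqref{eq:squares}, with Proposition~\ref{prop:path} substituted.

\medskip\noindent\textbf{Part b)}
There are finitely many sets $S$. So part a) gives $\lambda(S,\delta)<\lambda(S^*,\delta)$ for all $S\ne S^*$ once $\delta\neq0$ is small enough in absolute value. Taking $\delta=\pm\epsilon$ and $\delta=-\epsilon/\tau$ settles MPLSE and, by \eqref{eq:reduce}, MSup-LE.

For MSub-LE, let $S\ne S^*$. Vanishing on $S$ imposes $k$ linear conditions, so some nonzero $u\in\operatorname{span}(v_1,\dots,v_{k+1})$ vanishes on $S$. By part c), $u$ is not a multiple of $v_{k+1}$. Therefore
\[
\lmin(\hat L_S)\le\frac{u^TLu}{u^Tu}<\lambda_{k+1}.
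\]
On the other hand, $v_{k+1}$ changes sign only at the nodes of $S^*$, where it vanishes. Hence $w:=|v_{k+1}|$ satisfies $(Lw)(x)=\lambda_{k+1}w(x)$ at every $x\notin S^*$, and $w$ restricts to a positive eigenvector of $\hat L_{S^*}$. Lemma~\ref{lem:positive} gives
\[
\lmin(\hat L_{S^*})=\lambda_{k+1}=2-2\cos(k\pi/n).
\]
Now apply \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
Write $\lambda=\lambda(S,\delta)$. By Proposition~\ref{prop:analytic}, we have $(L+\delta D_S)u=\lambda u$ with $\one^Tu=n$ and $u=\one-\delta y+O(\delta^2)$, where $\one^Ty=0$. Adding all rows of this equation gives
\[
n\lambda=\delta\,\one_S^Tu=k\delta-\delta^2\,\one_S^Ty+O(\delta^3).
\]
This is the required expansion, with $n\,c(S)=\one_S^Ty$. The terms of order $\delta$ in the eigenvalue equation now read
\begin{equation}\label{eq:poisson}
Ly=\one_S-\frac kn\one .
\end{equation}
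Since $\one^Ty=0$, it follows that $n\,c(S)=y^TLy$.

For $x<n$, adding the first $x$ rows of \eqref{eq:poisson} gives
\[
y(x)-y(x+1)=N_S(x)-\frac{kx}{n}.
\]
Squaring and summing yields the first formula in \eqref{eq:squares}, whose term $x=n$ is zero. For $j\ge2$, equation \eqref{eq:poisson} also gives $\lambda_jv_j^Ty=v_j^T\one_S$. Substituting this into $y^TLy=\sum_j\lambda_j(v_j^Ty)^2/\|v_j\|^2$ yields the second formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
If a unit vector $z$ minimizes $z^TAz$, then so does its entrywise absolute value $|z|$, by the sign condition on $A$. Thus $|z|$ is an eigenvector for $\lmin(A)$. It is not orthogonal to $w$, so the two eigenvalues are equal.
\end{proof}

\subsection{The supplement on arbitrary perturbations}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{One block.}
Let $A:=L_m+\delta e_{\ell+1}e_{\ell+1}^T$ and $\mu:=\lmin(A)$. For large $t$, the matrix $tI-A$ is nonnegative and irreducible. The largest eigenvalue of such a matrix is simple and has a positive eigenvector \cite[Theorem 8.4.4]{HJ}. So $\mu$ is simple, with a positive eigenvector $w$. By reflection symmetry, we may write $w(\ell+1\pm j)=f_j$ for $0\le j\le\ell$.

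Adding all rows of $Aw=\mu w$ gives $\delta f_0=\mu\one^Tw$, so $\mu\ne0$. Adding the first $\ell+1-j$ rows gives $f_j-f_{j-1}=\mu(f_j+\dots+f_\ell)$ for $1\le j\le\ell$. Thus $f_j$ increases with $j$ if $\mu>0$ and decreases if $\mu<0$. In both cases
\begin{equation}\label{eq:sign}
\mu(f_\ell^2-f_j^2)\ge0\qquad(0\le j\le\ell).
\end{equation}

\medskip\noindent\textbf{The test vector.}
For any $S$, let $d(x)$ be the distance from $x$ to $S$, and put
\[
u_S(x):=f_{\min(d(x),\ell)},\qquad H_S:=L+\delta D_S-\mu I .
\]
The vector $u_{S^*}$ consists of $k$ copies of $w$, and it has equal values at the two ends of every edge joining two blocks. Hence $H_{S^*}u_{S^*}=0$, and $\lambda(S^*,\delta)=\mu$ by Lemma~\ref{lem:positive}.

For $1\le j\le\ell$, let $a_j$ be the number of edges whose ends have $d=j-1$ and $d=j$, and let $b_j$ be the number of nodes with $d=j$. Then
\[
u_S^TH_Su_S=\sum_{j=1}^{\ell}\Bigl[a_j(f_j-f_{j-1})^2+b_j\,\mu(f_\ell^2-f_j^2)\Bigr]
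+k(\delta-\mu)f_0^2-(n-k)\mu f_\ell^2 .
\]
Each counted edge is $\{p\pm(j-1),\,p\pm j\}$, and each counted node is $p\pm j$, for some $p\in S$ and some choice of sign. So $a_j\le2k$ and $b_j\le2k$, with equality for $S=S^*$. By \eqref{eq:sign},
\[
u_S^TH_Su_S\le u_{S^*}^TH_{S^*}u_{S^*}=0 .
\]

\medskip\noindent\textbf{Strictness.}
The $k$ intervals $[p-\ell,p+\ell]$, $p\in S$, can cover all $km$ nodes only by partitioning them, which forces $S=S^*$. So if $S\ne S^*$, some node $x$ has $d(x)>\ell$. There $u_S$ equals $f_\ell$ at $x$ and at its neighbours, and therefore $(H_Su_S)(x)=-\mu f_\ell\ne0$.

If $H_S$ were positive semidefinite, then $u_S^TH_Su_S\le0$ would imply $H_Su_S=0$. Hence $H_S$ is not positive semidefinite, that is, $\lambda(S,\delta)<\mu$. The last assertion of the theorem follows from \eqref{eq:reduce}.
\end{proof}

\end{document}
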